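# Quantized convergence rates of augmented Lagrangian methods for irregular fully convex problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a convex problem has no Lagrange multiplier, the dual iterates of the augmented Lagrangian method diverge. This paper determines which rates and directions of divergence are possible for fully convex composite problems with $C^\infty$ data, a polyhedral outer function, and a bounded solution set. Each such problem has an *order*, which equals one if multipliers exist and is otherwise even or infinite. For the classical method with constant penalty parameter and exact subproblem solves, the duality gap therefore decays geometrically, or like one of $k^{-1/3},k^{-1/7},k^{-1/11},\dots$, or more slowly than every power of $k$. If the order is even, the normalized dual iterates converge to a Fritz John multiplier that depends only on the problem. The same multiplier is found with a rigid safeguard and, except for one critical growth rate, with an elastic safeguard. No constraint qualification, second-order condition, uniqueness of the minimizer, or analyticity is required.

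**Keywords.** Convex composite optimization · Augmented Lagrangian framework · Fritz John multipliers · Convergence rates · Multiplier safeguarding

**MSC.** 49J53 · 65K05 · 90C25 · 90C31 · 90C46

## 1 Introduction

We study the composite problem

$$
\operatorname*{minimize}_{x\in\mathbb R^n}\quad \Phi(x):=f(x)+g(c(x)), \tag{P}
$$

where $f\colon\mathbb R^n\to\mathbb R$ and $c\colon\mathbb R^n\to\mathbb R^m$ are of class $C^\infty$ and $g\colon\mathbb R^m\to\mathbb R\cup\{\infty\}$ is a proper polyhedral convex function. We suppose that (P) is *fully convex* in the sense of De Marchi, Hoheisel, and Mehlitz [8] and that its solution set is nonempty and bounded, see Assumption 3.1. The main examples are convex programs with smooth inequality and affine equality constraints, possibly with $\ell_1$- or max-terms in the objective.

In [8], the augmented Lagrangian method (ALM) is analyzed in three versions: classical, with a rigid safeguard, and with an elastic safeguard. The last one is studied further in [2]. The analysis rests on a dichotomy. In the *regular* case, all minimizers share a nonempty set of Lagrange multipliers. In the *irregular* case, no minimizer has one. There, [8] shows that the dual iterates satisfy $\|y^k\|\to\infty$ (for the rigid safeguard, if the penalty parameter vanishes) and observes slow convergence in an example. This prompts the question addressed here: *how irregular can a smooth fully convex problem be?* That is, at which rates and in which directions can the dual iterates escape, and does the safeguard matter?

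General theory does not suggest a rigid answer. The ALM is a proximal point algorithm (PPA) for the dual problem [16]. For a convex function without minimizers, PPA iterates need not have a limiting direction [18], and function values along the gradient flow may decay arbitrarily slowly [20]. Andrews, Carpentier, and Taylor [1] bound the constraint violation of the ALM with constant penalty parameter by $O(k^{-1/2})$ without assuming that multipliers exist. Exact rates are known for special models. The closest result is due to Lu, Su, and Tan [12], who obtain the primal rate $k^{-1/(2p-1)}$ for a homogeneous contact model of prescribed degree $p$ by reducing the iteration to a scalar recurrence.

Related questions arise in sensitivity analysis. Square-root expansions of the optimal value in the absence of multipliers are known under second-order conditions [4, §4.8]. Hölder error bounds are available for convex quadratic [21], convex polynomial [5, 22], and analytic [13] systems. They bound the sensitivity of the optimal value from one side, and they do not apply to general $C^\infty$ data.

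**Contributions.** First, we *attach an order $N$ to (P) and show that it is one, even, or infinite*. The order is computed from derivatives at any one minimizer, and $N=1$ is the regular case. If $N$ is even, the rescaled value function epi-converges to a function that is homogeneous of degree $1/N$. Thus smoothness and convexity alone force a homogeneous model and restrict its degree. The recursion defining $N$ is in the spirit of facial reduction [6] and of the degree of singularity in [21]. The main tool is an extension of Schulz's normal form [19] to convex functions with flat directions.

Second, we *determine the asymptotics of the classical ALM*. For even $N$, the normalized dual iterates converge to a Fritz John multiplier $\bar y$ that is independent of the starting point and of the penalty parameters. We also find the leading terms of the constraint violation and of the objective error. Inexact subproblem solves are allowed. The argument for the direction adapts one of Ji, Dudík, Schapire, and Telgarsky [11] for gradient descent. Self-similar profiles of exactly homogeneous gradient flows are studied in [7].

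Third, we *locate the threshold at which an elastic safeguard changes its nature*. Let $N$ be even, and let the safeguarding set grow like $\mu_k^{-\sigma}$, where $\mu_k$ is the penalty parameter. If $\sigma<(N-1)/(2N-1)$, the method behaves to leading order like a pure penalty method. If $\sigma>(N-1)/(2N-1)$, a standard safeguard is eventually inactive. To the best of our knowledge, these three results are new.

**Roadmap.** Section 2 collects preliminaries. Section 3 introduces the order (Theorem 3.3) and the homogeneous model (Theorem 3.5). The classical, rigidly safeguarded, and elastically safeguarded ALMs are treated in Sections 4, 5, and 6. Section 7 gives examples, and Section 8 lists open questions. Table 1.1 summarizes the simplest setting.

| order | dual iterates | duality gap | reference |
|---|---|---|---|
| $N=1$ | bounded | geometric decay | Proposition 4.4 |
| $N$ even | $k^{-(N-1)/(2N-1)}y^k\to C\bar y$ | $\sim C'k^{-1/(2N-1)}$ | Theorem 4.3 |
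| $N=\infty$ | $O(k^{1/2})$ | slower than every power | Proposition 4.4 |

*Table 1.1: Classical ALM with constant penalty parameter and exact subproblem solves.*

## 2 Notation and preliminaries

### 2.1 Fundamentals

Our notation follows [17]. We write $A\sim B$ if $A/B\to1$, and $A\asymp B$ if $A/B$ eventually lies between two positive constants. The letter $C$ denotes positive constants that may change from line to line. The closed Euclidean unit ball is $\mathbb B$. The projection onto a closed convex set $S$ and its normal cone are $\Pi_S$ and $\mathcal N_S$. The *horizon* of $g$ is the cone

$$
\operatorname{hzn}g:=\{w\mid g(z+w)\le g(z)\text{ for all }z\in\operatorname{dom}g\}.
$$

A family $\{\phi_t\}$ *epi-converges* to $\phi$ if, for each $u$, we have $\liminf\phi_t(u_t)\ge\phi(u)$ whenever $u_t\to u$, and $\phi_t(u_t)\to\phi(u)$ for some *recovery family* $u_t\to u$. We use three standard facts.

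- **(F1)** For a solvable finite system of linear equations and inequalities, the distance of any point to the solution set is at most a constant times the largest violation [10].
- **(F2)** Epi-limits of convex functions are convex and lower semicontinuous (lsc). If proper, lsc, convex functions epi-converge to a proper function, then their conjugates epi-converge to its conjugate, and their proximal mappings converge pointwise to its proximal mapping [17, Thms 7.17, 11.34, 12.32, 12.35].
- **(F3)** Let $S\subseteq(0,\infty)\times\mathbb R^n$ be semialgebraic with $(0,0)\in\operatorname{cl}S$. Then there is $\omega>0$ such that, for *every* small $t>0$, some $d$ satisfies $(t,d)\in S$ and $\|d\|\le t^\omega$.

Fact (F3) follows from the curve selection lemma [3, Prop. 8.1.13], which provides an analytic arc $(t(s),d(s))$ that starts at the origin and lies in $S$ for $s>0$.

### 2.2 Smooth convex functions

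Let $h\colon\mathbb R^n\to\mathbb R$ be convex and $C^\infty$ with $h(0)=0$ and $\nabla h(0)=0$. Let $\nu(d)$ be the order of vanishing of $s\mapsto h(sd)$ at $s=0$. Since $h\ge0$, we have $\nu(d)\in\{2,4,6,\dots\}\cup\{\infty\}$.

**Lemma 2.1.** *For such a function $h$, the following hold.*

*(i) For each $p\in\mathbb N$, the set $E_p:=\{d\mid\nu(d)>p\}$ is a linear subspace.*

*(ii) For each $p\in\mathbb N$, we have $\operatorname{dist}(d,E_p)^p\le C\,h(d)$ for all $d$ near $0$.*

*(iii) For each $\lambda\in(0,1)$, there is a polynomial $R$ such that, for every $M\in\mathbb N$ and all $d$ near $0$,*

$$
R(d)\le h(d),\qquad h(\lambda d)\le\lambda R(d)+O(\|d\|^M).
$$

The proof is given in Appendix A.

### 2.3 On exact PPA

The following estimate is [9, Lem. 2.2]. It does not require a minimizer.

**Lemma 2.2.** *Let $\phi$ be proper, lsc, and convex. Let $y^{i+1}=\operatorname{prox}_{\gamma_i\phi}(y^i)$ with $\gamma_i>0$ for $i=0,\dots,k$, and put $T:=\sum_{i=0}^k\gamma_i$. Then, for each $w\in\operatorname{dom}\phi$,*

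$$
2T\big(\phi(y^{k+1})-\phi(w)\big)+\|y^{k+1}-w\|^2+\frac{T^2}{\gamma_k^2}\|y^{k+1}-y^k\|^2\le\|y^0-w\|^2. \tag{2.1}
$$

The choice $w=y^{k+1}$ gives

$$
\|y^{k+1}-y^k\|/\gamma_k\le\|y^{k+1}-y^0\|/T. \tag{2.2}
$$

### 2.4 Lagrangian framework

The Lagrangian, the dual function, and the augmented Lagrangian of (P) are

$$
\mathcal L(x,y):=f(x)+\langle y,c(x)\rangle-g^*(y),\qquad \mathcal D(y):=\inf_x\mathcal L(x,y),
$$

$$
\mathcal L_\mu(x,y):=f(x)+\min_z\Big\{g(z)+\langle y,c(x)-z\rangle+\tfrac1{2\mu}\|c(x)-z\|^2\Big\}.
$$

A *Lagrange multiplier* at a feasible point $\bar x$ is a vector $y\in\partial g(c(\bar x))$ with $\nabla_x\mathcal L(\bar x,y)=0$. By a *Fritz John multiplier* we always mean an abnormal one, that is, a vector $y\ne0$ with

$$
y\in\mathcal N_{\operatorname{dom}g}(c(\bar x)),\qquad c'(\bar x)^\top y=0 .
$$

The three methods of [8] are instances of the following scheme.

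> **Algorithm 2.1.** Given $y^0\in\mathbb R^m$ and $\mu_0>0$, repeat for $k=0,1,2,\dots$
>
> 1. Choose a multiplier estimate $\hat y^k$.
> 2. Choose $\varepsilon_k\ge0$ and find $x^k$ with $\mathcal L_{\mu_k}(x^k,\hat y^k)\le\inf\mathcal L_{\mu_k}(\cdot,\hat y^k)+\varepsilon_k$.
> 3. Put $z^k:=\operatorname{prox}_{\mu_kg}(c(x^k)+\mu_k\hat y^k)$, $\;u^k:=c(x^k)-z^k$, and $y^{k+1}:=\hat y^k+u^k/\mu_k$.
> 4. Choose $\mu_{k+1}\in(0,\mu_k]$.

The *classical* ALM uses $\hat y^k=y^k$. The safeguarded choices are recalled in Sections 5 and 6. We write

$$
\Phi_k:=f(x^k)+g(z^k),\qquad T_k:=\sum_{i<k}1/\mu_i,\qquad\delta_k:=\sqrt{2\varepsilon_k/\mu_k}.
$$

All runs in this paper are assumed to satisfy

$$
\delta_k=O(k^{-2}). \tag{2.3}
$$

This is somewhat stronger than the summability of $\{\delta_k\}$ used in [8]. It holds, for example, if $\varepsilon_k=4^{-k}\mu_k$.

## 3 Smooth fully convex composite optimization

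The following assumption is in force in Sections 3–6.

**Assumption 3.1.**

- $f$ is convex and of class $C^\infty$;
- $g$ is proper, convex, and polyhedral;
- $c$ is of class $C^\infty$, and $c(\lambda x+(1-\lambda)x')-\lambda c(x)-(1-\lambda)c(x')\in\operatorname{hzn}g$ for all $x,x'\in\mathbb R^n$ and $\lambda\in[0,1]$;
- the minimal value $\Phi^\star$ of (P) is finite, and the set of minimizers is nonempty and bounded.

We consider the *value function*, the largest gain from a perturbation of size $t\ge0$, and the *duality gap*:

$$
\mathcal V(u):=\inf_x\{f(x)+g(c(x)-u)\},\qquad v(t):=\Phi^\star-\inf_{\|u\|\le t}\mathcal V(u),\qquad\varphi:=\Phi^\star-\mathcal D .
$$

Fix a representation $\operatorname{epi}g=\{(z,r)\mid\langle b_i,z\rangle+b_i'r\le b_i'',\ i=1,\dots,J\}$. For $\xi=(x,r)\in\mathbb R^{n+1}$, put

$$
F_0(\xi):=f(x)+r-\Phi^\star,\qquad F_i(\xi):=\langle b_i,c(x)\rangle+b_i'r-b_i''.
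$$

Then

$$
\mathcal V(u)-\Phi^\star=\inf\{F_0(\xi)\mid F_i(\xi)\le\langle b_i,u\rangle,\ i=1,\dots,J\}. \tag{3.1}
$$

**Lemma 3.2.** *(i) The functions $F_0,\dots,F_J$ are convex, and their maximum has compact sublevel sets. The function $\mathcal V$ is proper, lsc, and convex, and the infimum in (3.1) is attained for $u\in\operatorname{dom}\mathcal V$.*

*(ii) There is $H>0$ with the following property. If $e\ge0$ and $F_i(\xi)\le\langle b_i,u\rangle+e$ for $i=1,\dots,J$, then some $u'$ satisfies $\|u'-u\|\le He$ and $\mathcal V(u')-\Phi^\star\le F_0(\xi)+He$.*

*Proof.* If $w\in\operatorname{hzn}g$, then $(w,0)$ is a recession direction of $\operatorname{epi}g$, so $\langle b_i,w\rangle\le0$. Hence each $F_i$ is convex. The set $\{\max_{0\le i\le J}F_i\le0\}$ consists of the points $(x,\Phi^\star-f(x))$ with $x$ a minimizer of (P). It is nonempty and compact, so all sublevel sets are compact [15, Cor. 8.7.1]. The claims about $\mathcal V$ follow from (3.1) by convexity and compactness.

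For (ii), (F1) gives a point $(z,r')\in\operatorname{epi}g$ within distance $He$ of $(c(x)-u,r)$. Take $u':=c(x)-z$. ∎

By the definitions,

$$
\varphi(y)=\sup_u\{\Phi^\star-\mathcal V(u)-\langle y,u\rangle\}. \tag{3.2}
$$

Thus $\varphi$ is proper, lsc, and convex with $\inf\varphi=0$, and

$$
-u\in\partial\varphi(y)\iff-y\in\partial\mathcal V(u)\iff\Phi^\star-\mathcal V(u)=\varphi(y)+\langle y,u\rangle. \tag{3.3}
$$

The set $\Lambda:=\operatorname{argmin}\varphi=-\partial\mathcal V(0)$ is the set of Lagrange multipliers at every minimizer [8, §3.2]. So (P) is regular if and only if $\Lambda\ne\emptyset$.

### 3.1 The order of a fully convex problem

Fix a minimizer $\bar x$ and put $\bar\xi:=(\bar x,g(c(\bar x)))$ and $I:=\{i\ge1\mid F_i(\bar\xi)=0\}$. For $i\in I\cup\{0\}$, write

$$
F_i(\bar\xi+d)=\langle a_i,d\rangle+h_i(d),\qquad a_i:=\nabla F_i(\bar\xi). \tag{3.4}
$$

Lemma 2.1 applies to $h_i$. Denote the associated orders and subspaces by $\nu_i$ and $E_{i,p}$. For $p=1,2,\dots$, define recursively

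$$
\begin{aligned}
D_p&:=\{d\mid\langle a_i,d\rangle\le0\text{ for }i\in I,\ \text{ and }\ j\,\nu_i(d)>p\text{ for }1\le j<p,\ i\in I_j\},\\
I_p&:=\{i\in I\mid\langle a_i,d\rangle=0\text{ for all }d\in D_p\}.
\end{aligned}
$$

The condition $j\nu_i(d)>p$ means $d\in E_{i,\lfloor p/j\rfloor}$. Hence $D_1\supseteq D_2\supseteq\cdots$ are polyhedral cones, and $D_1$ is the usual linearization cone. The *order* of (P) is

$$
N:=\inf\{p\in\mathbb N\mid\langle a_0,d\rangle\ge0\text{ for all }d\in D_p\},\qquad\inf\emptyset:=\infty .
$$

**Theorem 3.3.** *The order is one, even, or infinite. As $t\downarrow0$, the following hold.*

*(i) If $N=1$, then $v(t)=O(t)$.*

*(ii) If $N$ is even, then $v(t)\asymp t^{1/N}$.*

*(iii) If $N=\infty$, then $v(t)/t^\omega\to\infty$ for every $\omega>0$.*

*In particular, $N$ depends neither on $\bar x$ nor on the representation of $\operatorname{epi}g$. Moreover, (P) is regular if and only if $N=1$.*

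*Proof.* ▷ *Parity.* Let $p$ be even and $d\in D_p$. For $j<p$ and $i\in I_j$, the number $j\nu_i(d)$ is even or infinite and exceeds $p$, so it exceeds $p+1$. For $j=p$, we have $j\nu_i(d)\ge2p>p+1$. Thus $D_{p+1}=D_p$, and $N\ne p+1$.

▷ *Upper estimate.* We claim that, for each $p$, there are $C$ and a neighborhood $U$ of $0$ such that

$$
d\in U,\quad t\in[0,1],\quad F_i(\bar\xi+d)\le t\ \ (i\in I)\qquad\Longrightarrow\qquad\operatorname{dist}(d,D_p)\le Ct^{1/p}. \tag{3.5}
$$

Assume that this holds for all indices below $p$. Since $h_i\ge0$, we have $\langle a_i,d\rangle\le t$ for $i\in I$. For $j<p$ and $i\in I_j$, the form $\langle a_i,\cdot\rangle$ vanishes on $D_j$. Therefore

$$
h_i(d)\le t+\|a_i\|\operatorname{dist}(d,D_j)\le Ct^{1/j}.
$$

With $l:=\lfloor p/j\rfloor$, Lemma 2.1(ii) gives $\operatorname{dist}(d,E_{i,l})\le Ct^{1/(jl)}\le Ct^{1/p}$. So $d$ violates each linear condition defining $D_p$ by at most $Ct^{1/p}$, and (F1) proves (3.5).

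Let $N<\infty$. For $t\le1$, choose $\xi_t$ with $F_0(\xi_t)=-v(t)$ and $F_i(\xi_t)\le\|b_i\|t$ for $i\ge1$. These points are bounded by Lemma 3.2. By convexity, for a fixed small $\lambda>0$, the vector $d:=\lambda(\xi_t-\bar\xi)$ satisfies the premise of (3.5) with $p=N$. Hence

$$
-\lambda v(t)\ge F_0(\bar\xi+d)\ge\langle a_0,d\rangle\ge-\|a_0\|\operatorname{dist}(d,D_N)\ge-Ct^{1/N}.
$$

▷ *Lower estimate.* Let $p$ be an integer with $2\le p\le N$. We show that $v(t)\ge t^{1/p}/C$ for small $t$.

For $j=1,\dots,p-1$, choose $d^j\in D_j$ with $\langle a_i,d^j\rangle<0$ for all $i\in I\setminus I_j$. Such a vector is obtained by summing one vector for each of these indices. As $p-1<N$, the cone $D_{p-1}$ contains a vector on which $\langle a_0,\cdot\rangle$ is negative. Adding a large multiple of it, we arrange that $\langle a_0,d^{p-1}\rangle<0$. For $\tau,t\in(0,1]$, put

$$
d(t):=\tau\sum_{j=1}^{p-1}t^{1/(j+1)}d^j .
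$$

Fix $i\in I$, and let $l$ be the smallest element of $\{p\}\cup\{j\mid i\in I_j\}$. Then

$$
l\,\nu_i(d^j)\ge j+1\qquad(j=1,\dots,p-1).
$$

Indeed, for $l\ge j$ this follows from $\nu_i\ge2$, and for $l<j$ it follows from $i\in I_l$ and $d^j\in D_j$. Consequently, $h_i(sd^j)\le Cs^{\max\{2,(j+1)/l\}}$ for $s\in[0,p]$. Convexity gives

$$
h_i(d(t))\le\max_jh_i\big((p-1)\tau t^{1/(j+1)}d^j\big)\le C\tau^2t^{1/l},
$$

with $C$ independent of $\tau$ and $t$.

If $l=1$, we obtain $F_i(\bar\xi+d(t))\le C\tau^2t$. If $l\ge2$, then $i\notin I_{l-1}$, so $\langle a_i,d^{l-1}\rangle<0$ and

$$
F_i(\bar\xi+d(t))\le\big(\tau\langle a_i,d^{l-1}\rangle+C\tau^2\big)t^{1/l}.
$$

For a fixed small $\tau$, we thus have $F_i(\bar\xi+d(t))\le t$ for all $i\in I$. By continuity, the same holds for the inactive indices when $t$ is small. Lemma 3.2(ii) and $p\ge2$ now yield

$$
v(Ht)\ge-F_0(\bar\xi+d(t))-Ht=\tau|\langle a_0,d^{p-1}\rangle|\,t^{1/p}+o(t^{1/p}).
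$$

The two estimates prove (i)–(iii). Finally, $\partial\mathcal V(0)\ne\emptyset$ if and only if $v(t)=O(t)$, see [15, Thm 23.3]. ∎

**Remark 3.4.** If $c$ is analytic, then $N<\infty$. Indeed, the system $F_i\le0$, $i\ge1$, then admits a Hölder error bound on compact sets [13]. Since $F_0$ is locally Lipschitz, $v(t)=O(t^\omega)$ for some $\omega>0$.

### 3.2 On the value function of a problem of even order

The estimate $v(t)\asymp t^{1/N}$ would still allow $\mathcal V$ to change its shape from one scale to the next. The following theorem excludes this. Put

$$
\mathcal V_t(u):=t^{-1/N}\big(\mathcal V(tu)-\Phi^\star\big).
$$

**Theorem 3.5.** *Let $N$ be even. As $t\downarrow0$, the functions $\mathcal V_t$ epi-converge to a proper, lsc, convex function $W$. This function takes a negative value and satisfies $W(\lambda u)=\lambda^{1/N}W(u)$ for $\lambda>0$.*

*Proof.* Define $W(u):=\liminf_{t\downarrow0,\,u'\to u}\mathcal V_t(u')$. Theorem 3.3(ii) shows that $W(u)\ge-C\|u\|^{1/N}$. By compactness, it also shows that $W$ is negative somewhere on $\mathbb B$. Homogeneity follows from $\mathcal V_t(\lambda u)=\lambda^{1/N}\mathcal V_{\lambda t}(u)$. In view of (F2), it remains to prove that, for each $u$, each real $w>W(u)$, and each $\epsilon>0$,

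$$
\limsup_{t\downarrow0}\ \inf_{\|u'-u\|\le\epsilon}\mathcal V_t(u')\le w. \tag{3.6}
$$

By (3.1), there are $t_k\downarrow0$, $u_k\to u$, and $\xi_k$ with

$$
F_0(\xi_k)\le wt_k^{1/N},\qquad F_i(\xi_k)\le t_k\langle b_i,u_k\rangle\quad(i\ge1).
$$

By Lemma 3.2, we may assume that $\xi_k\to\bar\xi=(\bar x,g(c(\bar x)))$ for some minimizer $\bar x$. We use the notation (3.4) at this point.

Fix $\lambda\in(0,1)$, and let $R_i$ be the polynomial that Lemma 2.1(iii) associates with $h_i$. Let $S$ be the semialgebraic set of all $(t,d)$ with $t>0$ and

$$
\langle a_0,d\rangle+R_0(d)\le wt^{1/N},\qquad\langle a_i,d\rangle+R_i(d)\le t\big(\langle b_i,u\rangle+1-\lambda\big)\quad(i\in I).
$$

Since $R_i\le h_i$ near $0$, we have $(t_k,\xi_k-\bar\xi)\in S$ for large $k$. By (F3), for every small $t>0$ there is $d(t)$ with $(t,d(t))\in S$ and $\|d(t)\|\le t^\omega$. The second inequality of Lemma 2.1(iii), with $M>1/\omega$, gives for small $t$

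$$
F_0(\bar\xi+\lambda d(t))\le\lambda wt^{1/N}+o(t),\qquad F_i(\bar\xi+\lambda d(t))\le\langle b_i,\lambda tu\rangle+2(1-\lambda)\lambda t\quad(i\in I).
$$

The last inequality also holds for the inactive indices, by continuity. Lemma 3.2(ii) and $N\ge2$ provide $u'(t)$ with

$$
\|u'(t)-u\|\le2H(1-\lambda),\qquad\mathcal V_{\lambda t}(u'(t))\le\lambda^{1-1/N}w+o(1).
$$

Letting first $t\downarrow0$ and then $\lambda\uparrow1$ proves (3.6). ∎

### 3.3 Duality

Let $N$ be even, and put

$$
q:=\frac N{N-1},\qquad\alpha:=\frac1{q+1}=\frac{N-1}{2N-1},\qquad\psi(y):=W^*(-y).
$$

By (3.2), the function $\varphi_s(y):=s^{q-1}\varphi(sy)$ equals $(\mathcal V_t)^*(-y)$ for $t=s^{-q}$. Theorem 3.5 and (F2) show that $\varphi_s$ epi-converges to $\psi$ as $s\to\infty$. Moreover, $\psi(\lambda y)=\lambda^{1-q}\psi(y)$ for $\lambda>0$. Choosing $u$ with $W(u)<0$, we find

$$
\psi(y)\ge\sup_{t>0}\{-t^{1/N}W(u)-t\langle y,u\rangle\}>0\qquad\text{for all }y.
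$$

By homogeneity, $\psi(0)=\infty$, the minimum of $\psi$ over $\mathbb B$ is finite, and it is attained only on the unit sphere. A convex subset of the sphere has at most one point. We may therefore define

$$
\bar y:=\operatorname*{argmin}_{\mathbb B}\psi,\qquad\kappa:=\frac{\psi(\bar y)}{N-1}>0. \tag{3.7}
$$

The unit vector $\bar y$ and the constant $\kappa$ depend only on the data of (P).

**Lemma 3.6.** *Let $N$ be even and $s_k\to\infty$.*

*(i) If $w^k$ minimizes $\varphi$ over $s_k\mathbb B$, then $w^k/s_k\to\bar y$ and $s_k^{q-1}\varphi(w^k)\to\psi(\bar y)$.*

*(ii) If $w^k/s_k\to\bar y$, $-\zeta^k\in\partial\varphi(w^k)$, and $\{s_k^q\zeta^k\}$ is bounded, then $s_k^{q-1}\varphi(w^k)\to\psi(\bar y)$ and $s_k^q\langle\zeta^k,\bar y\rangle\to\kappa$.*

*(iii) As $\mu\downarrow0$, we have $(\mu/\kappa)^\alpha\operatorname{prox}_{\varphi/\mu}(0)\to\bar y$.*

*(iv) The vector $\bar y$ is a Fritz John multiplier at every minimizer of (P).*

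*Proof.* (i) Recovery sequences for $\lambda\bar y$ with $\lambda\in(0,1)$ eventually lie in $\mathbb B$. Letting $\lambda\uparrow1$ gives $\limsup\varphi_{s_k}(w^k/s_k)\le\psi(\bar y)$. By epi-convergence, each accumulation point of $\{w^k/s_k\}$ minimizes $\psi$ over $\mathbb B$. Both claims follow.

(ii) For all $y$,

$$
\varphi_{s_k}(y)\ge\varphi_{s_k}(w^k/s_k)-\langle s_k^q\zeta^k,y-w^k/s_k\rangle .
$$

Insert a recovery sequence for $\lambda\bar y$. The case $\lambda=1$, together with epi-convergence, gives the first limit. Each accumulation point $\zeta$ of $\{s_k^q\langle\zeta^k,\bar y\rangle\}$ then satisfies $\lambda^{1-q}\psi(\bar y)\ge\psi(\bar y)-(\lambda-1)\zeta$ for all $\lambda>0$. Equality holds at $\lambda=1$, and differentiation yields $\zeta=(q-1)\psi(\bar y)=\kappa$.

(iii) For $s=\mu^{-\alpha}$, we have $\operatorname{prox}_{\varphi/\mu}(0)=s\operatorname{prox}_{\varphi_s}(0)$. By (F2), $\operatorname{prox}_{\varphi_s}(0)\to\operatorname{prox}_\psi(0)$. This limit is $\lambda\bar y$, where $\lambda>0$ minimizes $\lambda^{1-q}\psi(\bar y)+\lambda^2/2$. Hence $\lambda=\kappa^\alpha$.

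(iv) Evaluate (3.2) at the points $w^k$ from (i) and divide by $s_k$. In the limit, $\langle\bar y,u\rangle\ge0$ for all $u\in\operatorname{dom}\mathcal V$. That is, $\langle\bar y,c(x)-z\rangle\ge0$ for all $x\in\mathbb R^n$ and $z\in\operatorname{dom}g$. For a minimizer $\bar x$, the choice $x=\bar x$ gives $\bar y\in\mathcal N_{\operatorname{dom}g}(c(\bar x))$. The choice $z=c(\bar x)$ gives $c'(\bar x)^\top\bar y=0$. ∎

## 4 Classical ALM through the homogeneous model

### 4.1 Dual updates and their asymptotic profile

This subsection applies to any run of Algorithm 2.1. Define the exact step

$$
y_{\rm e}^{k+1}:=\operatorname{prox}_{\varphi/\mu_k}(\hat y^k),\qquad u^k_{\rm e}:=\mu_k(y_{\rm e}^{k+1}-\hat y^k),
$$

so that $-u^k_{\rm e}\in\partial\varphi(y^{k+1}_{\rm e})$. The next lemma restates the known link between ALM and PPA, see [16, Prop. 6], [8, Thm 4.1], and [1, §1.4].

**Lemma 4.1.** *For each $k$,*

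$$
\|y^{k+1}-y_{\rm e}^{k+1}\|=\|u^k-u^k_{\rm e}\|/\mu_k\le\delta_k,\qquad|\Phi_k-\mathcal V(u_{\rm e}^k)|\le\mu_k\delta_k\big(\|y_{\rm e}^{k+1}\|+\delta_k\big), \tag{4.1}
$$

$$
\|y^{k+1}\|^2\le\|\hat y^k\|^2+2v(\|u^k\|)/\mu_k+\delta_k^2. \tag{4.2}
$$

*Proof.* Let $A(u):=\frac{\mu_k}2\big(\|\hat y^k+u/\mu_k\|^2-\|\hat y^k\|^2\big)$. Then $\inf\mathcal L_{\mu_k}(\cdot,\hat y^k)=\inf(\mathcal V+A)$. By (3.3), the latter infimum is attained at $u^k_{\rm e}$. Furthermore, $\mathcal L_{\mu_k}(x^k,\hat y^k)=\Phi_k+A(u^k)$ and $\Phi_k\ge\mathcal V(u^k)$. Strong convexity gives

$$
\tfrac1{2\mu_k}\|u^k-u^k_{\rm e}\|^2\le\Phi_k-\mathcal V(u^k_{\rm e})+\tfrac{\mu_k}2\big(\|y^{k+1}\|^2-\|y_{\rm e}^{k+1}\|^2\big)\le\varepsilon_k=\tfrac{\mu_k}2\delta_k^2,
$$

which implies (4.1). Estimate (4.2) follows from $\mathcal V(u^k)+A(u^k)\le\mathcal V(0)+\varepsilon_k$. ∎

For even $N$, we say that a run *has the canonical profile* if $\|y^k\|\to\infty$ and

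$$
\frac{y^{k+1}}{\|y^{k+1}\|}\to\bar y,\qquad\|y^{k+1}\|^{q}\,u^k\to\kappa\bar y,\qquad\|y^{k+1}\|^{q-1}(\Phi^\star-\Phi_k)\to N\kappa. \tag{4.3}
$$

One criterion will serve for all three methods.

**Lemma 4.2.** *Let $N$ be even. Suppose that there are $r_k\to\infty$ with*

$$
y^{k+1}/r_k\to\bar y,\qquad r_k^q\mu_k\delta_k\to0,\qquad\limsup r_k^q\|u^k\|\le\kappa .
$$

*Then the run has the canonical profile, and $r_k^{q-1}\varphi(y_{\rm e}^{k+1})\to(N-1)\kappa$.*

*Proof.* By (4.1), $y^{k+1}_{\rm e}/r_k\to\bar y$ and $r_k^q(u^k-u^k_{\rm e})\to0$. Lemma 3.6(ii) gives the last claim and $r_k^q\langle u^k,\bar y\rangle\to\kappa$. Together with the bound on the norms, this forces $r_k^qu^k\to\kappa\bar y$. By (3.3),

$$
r_k^{q-1}\big(\Phi^\star-\mathcal V(u^k_{\rm e})\big)=r_k^{q-1}\big(\varphi(y^{k+1}_{\rm e})+\langle y^{k+1}_{\rm e},u^k_{\rm e}\rangle\big)\to N\kappa .
$$

By (4.1), we may replace $\mathcal V(u^k_{\rm e})$ with $\Phi_k$. ∎

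### 4.2 Convergence analysis

We can now prove the main result for the classical method.

**Theorem 4.3.** *Let $N$ be even. Every run of the classical ALM has the canonical profile, and*

$$
\|y^{k+1}\|\asymp T_{k+1}^{\frac{N-1}{2N-1}},\qquad\|u^k\|\asymp T_{k+1}^{-\frac N{2N-1}},\qquad\Phi^\star-\Phi_k\asymp T_{k+1}^{-\frac1{2N-1}} .
$$

*If $\mu_kT_k\to\infty$, as happens for a constant penalty parameter, then $(\kappa T_k/\alpha)^{-\alpha}y^k\to\bar y$.*

*Proof.* Let $\tilde y^0:=y^0$, $\tilde y^{k+1}:=\operatorname{prox}_{\varphi/\mu_k}(\tilde y^k)$, and $\tilde u^k:=\mu_k(\tilde y^{k+1}-\tilde y^k)$. Nonexpansiveness and (4.1) give

$$
\|y^k-\tilde y^k\|\le\sum_{i=0}^\infty\delta_i<\infty. \tag{4.4}
$$

▷ *Growth.* Apply (2.1) to $\tilde y^0,\dots,\tilde y^k$, with $w$ a minimizer of $\varphi$ over $T_k^\alpha\mathbb B$. Lemma 3.6(i) and $\alpha(1-q)=2\alpha-1$ give $\varphi(w)=O(T_k^{2\alpha-1})$. Hence

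$$
\|\tilde y^k\|=O(T_k^\alpha),\qquad\|\tilde u^{k-1}\|=O(T_k^{\alpha-1}),\qquad\varphi(\tilde y^k)=O(T_k^{2\alpha-1}). \tag{4.5}
$$

Suppose that $\|\tilde y^k\|\le\epsilon T_k^\alpha$ along a subsequence. Along it, Lemma 3.6(i) yields $\varphi(\tilde y^k)\ge(\psi(\bar y)+o(1))\epsilon^{1-q}T_k^{2\alpha-1}$. For small $\epsilon$, this contradicts (4.5). Thus $\|\tilde y^k\|\asymp T_k^\alpha$. Also,

$$
\sum_{i<k}\|\tilde y^{i+1}-\tilde y^i\|\le C\sum_{i<k}(T_{i+1}-T_i)T_{i+1}^{\alpha-1}=O(T_k^\alpha). \tag{4.6}
$$

▷ *Direction.* As in [11], we compare the iterates with minimizers over balls. Let $w^i$ minimize $\varphi$ over $\|\tilde y^{i+1}\|\mathbb B$. The subgradient inequality gives $\langle\tilde y^{i+1}-\tilde y^i,w^i-\tilde y^{i+1}\rangle\ge0$. For large $i$, therefore,

$$
\Big\langle\tilde y^{i+1}-\tilde y^i,\frac{w^i}{\|\tilde y^{i+1}\|}\Big\rangle\ge\Big\langle\tilde y^{i+1}-\tilde y^i,\frac{\tilde y^{i+1}}{\|\tilde y^{i+1}\|}\Big\rangle\ge\|\tilde y^{i+1}\|-\|\tilde y^i\| .
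$$

By Lemma 3.6(i), $w^i/\|\tilde y^{i+1}\|\to\bar y$. Summing and using (4.6), we find $s_k:=\langle\tilde y^k,\bar y\rangle\ge\|\tilde y^k\|-o(T_k^\alpha)$. With (4.4), this shows

$$
\tilde y^k/s_k\to\bar y,\qquad y^k/s_k\to\bar y,\qquad s_k^{q+1}\asymp T_k. \tag{4.7}
$$

The sequence $\{s_{k+1}^q\tilde u^k\}$ is bounded by (4.5). So Lemma 3.6(ii) gives

$$
s_{k+1}-s_k=(\kappa+o(1))\,s_{k+1}^{-q}\,(T_{k+1}-T_k). \tag{4.8}
$$

In particular, $\{s_k\}$ is eventually increasing.

▷ *Residual.* Fix $\lambda\in(1/2,1)$, and define $j=j(k)\le k$ by $T_j\le\lambda T_{k+1}<T_{j+1}$. As $\{1/\mu_i\}$ is nondecreasing,

$$
\frac{T_{j+1}}{j+1}\le\frac{T_{k+1}}{k+1}\le\frac1{\mu_k}.
$$

Hence $j+1>(k+1)/2$. By (2.3), $e_k:=\sum_{i=j}^k\delta_i=O(1/k)$, and so

$$
\mu_k\delta_k\le\mu_ke_k=O(1/T_{k+1})=o(s_{k+1}^{-q}). \tag{4.9}
$$

The exact PPA restarted from $y^j$ stays within distance $e_k$ of $y^j,\dots,y^{k+1}$. Applying (2.2) to it and using $T_{k+1}-T_j\ge1/\mu_k$, we get

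$$
\|u^k\|\le\frac{\|y^{k+1}-y^j\|}{T_{k+1}-T_j}+3\mu_ke_k .
$$

By (4.7), the numerator equals $s_{k+1}-s_j+o(s_{k+1})$. The denominator is at least $(1-\lambda)T_{k+1}$. Summing (4.8) from $j$ to $k$ and using (4.7) and (4.9), we obtain

$$
\|u^k\|\le(\kappa+o(1))\,s_{j+1}^{-q}+o(s_{k+1}^{-q}).
$$

Summing (4.8) from $j+1$ to $k$ instead gives, for large $k$,

$$
s_{k+1}-s_{j+1}\le2\kappa s_{j+1}^{-q}(1-\lambda)T_{k+1}\le C(1-\lambda)s_{j+1}.
$$

Here $C$ is independent of $\lambda$, because $T_{k+1}\le2T_{j+1}\asymp s_{j+1}^{q+1}$. Thus

$$
\limsup s_{k+1}^q\|u^k\|\le\kappa\big(1+C(1-\lambda)\big)^q .
$$

Letting $\lambda\uparrow1$, we see that Lemma 4.2 applies with $r_k=s_{k+1}$. The three rates follow from (4.3) and (4.7).

▷ *Leading constant.* If $\mu_kT_k\to\infty$, then (4.7) and (4.8) give $s_{k+1}/s_k\to1$. By (4.8) and the mean value theorem,

$$
s_{k+1}^{q+1}-s_k^{q+1}=(\kappa/\alpha+o(1))(T_{k+1}-T_k).
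$$

Summation completes the proof. ∎

The two remaining cases are simpler. Assertion (i) below follows the standard route from dual quadratic growth to linear convergence, cf. [14], and is included to complete the picture.

**Proposition 4.4.** *Consider a run of the classical ALM.*

*(i) If $N=1$, then $\{y^k\}$ is bounded and there is $\lambda>0$ such that, for all $k$,*

$$
\operatorname{dist}(y^{k+1},\Lambda)\le\frac{\operatorname{dist}(y^k,\Lambda)}{\sqrt{1+2\lambda/\mu_k}}+\delta_k,\qquad\varphi(y_{\rm e}^{k+1})\le\frac{\mu_k}2\operatorname{dist}(y^k,\Lambda)^2 .
$$

*(ii) If $N=\infty$, then $\|y^k\|=O(T_k^{1/2})$ and $T_k^\omega\varphi(y^k)\to\infty$ for every $\omega>0$.*

*Proof.* (i) The points of $\Lambda$ are fixed by the proximal mappings. So, by (4.1), all $y^k$ and $y_{\rm e}^{k+1}$ lie in some ball $B$. Fix a minimizer $\bar x$. For $y\in\operatorname{dom}g^*$, put $e(y):=\Phi^\star-\mathcal L(\bar x,y)\ge0$ and $G(y):=\nabla_x\mathcal L(\bar x,y)$. Then

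$$
\Lambda=\{y\in\operatorname{dom}g^*\mid e(y)\le0,\ G(y)=0\}.
$$

As $g^*$ is polyhedral and $G$ is affine, (F1) gives $\operatorname{dist}(y,\Lambda)\le C(e(y)+\|G(y)\|)$ on $\operatorname{dom}g^*$. For a sufficiently large $L$ and all $y\in B\cap\operatorname{dom}g^*$, the descent lemma yields

$$
\varphi(y)\ge\Phi^\star-\mathcal L(\bar x-G(y)/L,y)\ge e(y)+\|G(y)\|^2/(2L).
$$

Since $e$ is bounded on this set, there is $\lambda>0$ with $\varphi\ge\lambda\operatorname{dist}(\cdot,\Lambda)^2$ on $B$. Finally, (2.1) for one step with $w=\Pi_\Lambda(y^k)$ gives

$$
2\varphi(y^{k+1}_{\rm e})/\mu_k+\operatorname{dist}(y_{\rm e}^{k+1},\Lambda)^2\le\operatorname{dist}(y^k,\Lambda)^2 .
$$

Both inequalities follow, using (4.1).

(ii) Estimate (2.1) with a fixed $w$, together with (4.4), gives $\|y^k\|=O(T_k^{1/2})$. By (3.2), $\varphi(y^k)\ge v(1/T_k)-\|y^k\|/T_k$. Now apply Theorem 3.3(iii). ∎

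**Corollary 4.5.** *Run the classical ALM with a constant penalty parameter $\mu$ and with $\varepsilon_k=0$. Then the duality gap $\Phi^\star-\mathcal D(y^k)$ tends to zero, and exactly one of the following holds.*

*(i) It decays at least geometrically.*

*(ii) For an even $N$, it is asymptotic to $(N-1)\kappa\,\big(\kappa k/(\alpha\mu)\big)^{-1/(2N-1)}$.*

*(iii) It decays more slowly than every power of $k$.*

*Case (i) occurs if and only if (P) is regular. Case (iii) does not occur if $c$ is analytic.*

*Proof.* The gap tends to zero by (2.1) and $\inf\varphi=0$. The rest follows from Theorems 3.3 and 4.3, Lemma 4.2, Proposition 4.4, and Remark 3.4. ∎

**Remark 4.6.** The order can be read off the iterates. For a run with the canonical profile, (4.3) gives

$$
\frac{\log\|u^k\|}{\log\langle y^{k+1},u^k\rangle}\to N,\qquad\frac{\Phi^\star-\Phi_k}{\langle y^{k+1},u^k\rangle}\to N .
$$

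Rounding the first quotient yields $N$ for all large $k$. By the second limit, the Lagrangian value $\mathcal L(x^k,y^{k+1})=\Phi_k+\langle y^{k+1},u^k\rangle$ asymptotically removes only the fraction $1/N$ of the objective error. The corrected value $\Phi_k+N\langle y^{k+1},u^k\rangle$ has error $o(\Phi^\star-\Phi_k)$.

## 5 ALM with rigid safeguarding

Let $Y\subseteq\mathbb R^m$ be nonempty, convex, and compact. The *rigidly safeguarded* ALM [8, Alg. 5.1] uses $\hat y^k=\Pi_Y(y^k)$. For $Y=\{0\}$, it is the quadratic penalty method. It is usually combined with the adaptive rule

$$
\mu_{k+1}:=\begin{cases}\mu_k&\text{if }k=0\text{ or }\|u^k\|\le\theta\|u^{k-1}\|,\\ \beta\mu_k&\text{otherwise,}\end{cases} \tag{5.1}
$$

where $\beta,\theta\in(0,1)$. We state the results of this section so that they also apply in Section 6.

**Lemma 5.1.** *Let $N>1$. If a run of Algorithm 2.1 uses (5.1) and $\{\hat y^k\}$ is bounded, then $\mu_k\to0$.*

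*Proof.* Otherwise, $\{\mu_k\}$ is eventually constant, and (5.1) forces $u^k\to0$. By (4.1), $u^k_{\rm e}\to0$ and $\{y_{\rm e}^{k+1}\}$ is bounded. Since $\partial\varphi$ has a closed graph, each accumulation point of this sequence minimizes $\varphi$. This contradicts $\Lambda=\emptyset$. ∎

**Theorem 5.2.** *Let $N$ be even. A run of Algorithm 2.1 with $\mu_k\to0$ and $\mu_k^\alpha\hat y^k\to0$ has the canonical profile, and*

$$
(\mu_k/\kappa)^\alpha\,y^{k+1}\to\bar y. \tag{5.2}
$$

*In particular, this holds for the rigidly safeguarded ALM, with any $Y$, if $\mu_k\to0$ or if (5.1) is used.*

*Proof.* Put $r_k:=(\kappa/\mu_k)^\alpha$, so that $\mu_kr_k^{q+1}=\kappa$. Nonexpansiveness and (4.1) give

$$
\|y^{k+1}-\operatorname{prox}_{\varphi/\mu_k}(0)\|\le\|\hat y^k\|+\delta_k. \tag{5.3}
$$

The right-hand side is $o(r_k)$, so Lemma 3.6(iii) proves (5.2). Consequently,

$$
r_k^qu^k=\kappa(y^{k+1}-\hat y^k)/r_k\to\kappa\bar y,\qquad r_k^q\mu_k\delta_k=\kappa\delta_k/r_k\to0,
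$$

and Lemma 4.2 applies. The last assertion follows with Lemma 5.1. ∎

## 6 ALM with elastic safeguarding

The *elastically safeguarded* ALM [8, Alg. 6.1] uses (5.1) and $\hat y^k=\Pi_{\rho_kY}(y^k)$. Here $\rho_0=1$, and $\rho_k$ is multiplied by $\eta/\beta$ whenever $\mu_k$ is reduced, where $\eta^2<\beta<\eta<1$. Equivalently,

$$
\rho_k=(\mu_0/\mu_k)^\sigma,\qquad\sigma:=\frac{\log(\eta/\beta)}{\log(1/\beta)}\in(0,1/2).
$$

The behavior of the method depends on how $\sigma$ compares with $\alpha\in\{1/3,\,3/7,\,5/11,\dots\}$.

**Theorem 6.1.** *Let $N$ be even, and consider a run of the elastically safeguarded ALM. Then $\mu_k\to0$, and the following hold.*

*(i) If $\sigma<\alpha$, then $\|\hat y^k\|/\|y^k\|\to0$ and (5.2) holds.*

*(ii) If $\sigma>\alpha$ and $Y$ contains all sufficiently small elements of the polar cone $(\operatorname{hzn}g)^\circ$, then $\hat y^k=y^k$ for all large $k$.*

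*In both cases, the run has the canonical profile.*

*Proof.* If $\mu_k\not\to0$, then $\{\rho_k\}$ and $\{\hat y^k\}$ are bounded, contrary to Lemma 5.1. So $\mu_k\to0$, and $\|\hat y^k\|=O(\mu_k^{-\sigma})$.

▷ Let $\sigma<\alpha$. Then Theorem 5.2 applies. Since $\mu_{k-1}\asymp\mu_k$, it gives $\|y^k\|\asymp\mu_k^{-\alpha}$, and (i) follows.

▷ Let the hypotheses of (ii) hold. Estimate (5.3) is valid for every run. With Lemma 3.6(iii), it shows that $u^k=\mu_k(y^{k+1}-\hat y^k)\to0$. Thus $v(\|u^k\|)\le C\|u^k\|^{1/N}$ for all $k$. As $0\in Y$, we have $\|\hat y^k\|\le\|y^k\|$. Put $M_k:=\max_{i\le k+1}\|y^i\|$. Summing (4.2) gives

$$
M_k^2\le C+C\sum_{i=0}^k\|u^i\|^{1/N}/\mu_i .
$$

Moreover, $\|u^i\|\le2\mu_iM_k$ for $i\le k$.

Split $\{0,\dots,k\}$ into maximal blocks on which $\mu_i$ has a constant value $\mu$. By (5.1), the norms $\|u^i\|$ in a block decrease at least geometrically with ratio $\theta$, except possibly for the last one. The block therefore contributes at most

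$$
\Big(1+\frac1{1-\theta^{1/N}}\Big)\frac{(2\mu M_k)^{1/N}}{\mu}
$$

to the sum. The values $\mu$ form a geometric progression, so

$$
M_k^2\le C+C\mu_k^{1/N-1}M_k^{1/N}.
$$

Hence $M_k=O(\mu_k^{-\alpha})=o(\rho_k)$. Furthermore, $y^k\in\partial g(z^{k-1})\subseteq(\operatorname{hzn}g)^\circ$ for $k\ge1$, by the definition of $z^{k-1}$ and the subgradient inequality. Thus $y^k\in\rho_kY$ for all large $k$. From then on, the run is one of the classical ALM, and Theorem 4.3 applies. ∎

The condition $\sigma<1/3$ is equivalent to $\eta^3<\beta^2$. For such parameters, the elastic method shares the leading-order behavior (5.2) of the quadratic penalty method on *every* problem of even order. This covers the values $\beta=1/2$ and $\eta=3/5$ used in [8, §7].

## 7 Illustrative examples

**Example 7.1 (Every even order occurs).** For even $p_1,\dots,p_n$, consider

$$
\operatorname*{minimize}_x\ x_1\quad\text{subject to}\quad x_1^{p_1}\le x_2,\ \dots,\ x_{n-1}^{p_{n-1}}\le x_n,\ \ x_n^{p_n}\le0 .
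$$

Solving the perturbed inequalities backwards gives $v(t)\asymp t^{1/(p_1\cdots p_n)}$, so $N=p_1\cdots p_n$. The case $n=1$, $p_1=2$ is the irregular example of [8, §7]. There $\varphi(y)=1/(4y)$ for $y>0$, and $\kappa=1/4$. With constant penalty parameter $\mu$, the classical ALM satisfies $y^k\sim(3k/(4\mu))^{1/3}$ and $u^k\sim(6k/\mu)^{-2/3}$.

**Example 7.2 (Selection of a Fritz John multiplier).** Minimize $x_1+8x_2$ subject to $x_1^2\le0$ and $x_2^2\le0$. Every nonzero $y\in\mathbb R^2_+$ is a Fritz John multiplier. Here $N=2$, and $\psi(y)=1/(4y_1)+16/y_2$ on its domain, the open positive orthant. The methods therefore select $\bar y=(1,4)/\sqrt{17}$.

**Example 7.3 (No limiting direction for infinite order).** Minimize $x\in\mathbb R$ subject to $c_+(x)\le0$ and $c_-(x)\le0$, where

$$
c_\pm(x):=\int_0^{|x|}(|x|-t)\,e^{-1/t}\,(2\pm\sin\log t)\,dt .
$$

These functions are convex, of class $C^\infty$, and flat at $0$, so $N=\infty$. As $x\to0$, the integrals concentrate where $t/|x|$ is close to $1$. Hence

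$$
\frac{c_+(x)}{c_-(x)}=\frac{2+\sin\log|x|}{2-\sin\log|x|}+o(1),\qquad\log c_\pm(x)\sim\log|c_\pm'(x)|\sim-\frac1{|x|}.
$$

Run the rigidly safeguarded ALM with $Y=\{0\}$, $\mu_k=2^{-k}$, and $\varepsilon_k=0$. The optimality condition $c_+|c_+'|+c_-|c_-'|=2^{-k}$ at $x^k$ gives $|x^k|\sim2/(k\log2)$. Thus $\log|x^k|\to-\infty$ with vanishing increments. Since $y^{k+1}=2^kc(x^k)$, the ratio of the two components of $y^k$ accumulates at every point of $[1/3,3]$.

**Example 7.4 (Smoothness and polyhedrality are needed).** Minimizing $x$ subject to $|x|^p\le0$, with real $p>1$, gives $v(t)=t^{1/p}$. So Theorem 3.3 fails if only finitely many derivatives are required. Next, minimize $x_1$ subject to

$$
\begin{pmatrix}x_2&x_1\\x_1&x_3\end{pmatrix}\succeq0,\qquad\begin{pmatrix}1&x_2\\x_2&x_3\end{pmatrix}\succeq0,\qquad x_3\le0 .
$$

This problem satisfies Assumption 3.1, except that $g$ is not polyhedral. Under a perturbation of size $t$, feasibility forces $x_3=O(t)$, then $x_2=O(t^{1/2})$, and then $x_1=O(t^{3/4})$. The point $(-t^{3/4},t^{1/2},t)$ attains these orders. Hence $v(t)\asymp t^{3/4}$.

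## 8 Final remarks and open questions

For smooth data and a polyhedral outer function, the irregular case of fully convex optimization splits into a discrete hierarchy. At each finite level, an even integer $N$, a unit vector $\bar y$, and a constant $\kappa$ govern the leading-order behavior of the classical and safeguarded ALMs. The mildest irregularity already changes the decay of the duality gap from geometric to $k^{-1/3}$.

Three questions are left open. Theorem 6.1 does not cover the critical case $\sigma=\alpha$, where the shape of $Y$ may affect the limit. Our proofs of Theorems 3.3 and 3.5 use the boundedness of the solution set, and we do not know for which data it can be dropped. Finally, Example 7.4 shows that semidefinite constraints produce other exponents. It would be of interest to determine all of them for a given matrix size.

## Appendix A. Principal parts of smooth convex functions

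The flag of subspaces and the polynomial $P$ below go back to Schulz [19], who treats the case where $\nu(d)<\infty$ for all $d\ne0$. We give a full proof because flat directions must be allowed here.

*Proof of Lemma 2.1.* Assertion (i) follows from $0\le h(s(d+d'))\le\frac12h(2sd)+\frac12h(2sd')$ and the invariance of $\nu$ under nonzero scaling.

▷ *Coordinates.* The subspaces $E_p$ are nested and eventually constant. Choose an orthonormal basis $e_1,\dots,e_n$ such that, with $m_j:=\nu(e_j)$,

$$
E_p=\operatorname{span}\{e_j\mid m_j>p\}\qquad\text{for all }p.
$$

In these coordinates, write $d=(d',d'')$, where $d'$ collects the indices with $m_j<\infty$. Convexity gives

$$
h(d)\le\frac1n\sum_{j=1}^nh(nd_je_j). \tag{A.1}
$$

In particular, $h(0,d'')=O(\|d''\|^M)$ for every $M$. If all $m_j$ are infinite, then (ii) is trivial and (iii) holds with $R=0$. Otherwise, put $Q(d'):=\sum_{m_j<\infty}d_j^{m_j}$.

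▷ *Taylor coefficients.* Fix $M\in\mathbb N$. Let $w_j:=1/m_j$ if $m_j<\infty$, and $w_j:=1/M$ otherwise. Put $A_td:=(t^{w_j}d_j)_j$, so that $Q(A_td')=tQ(d')$. With the Taylor coefficients $h_\gamma$ of $h$ at $0$, we have

$$
h(A_td)=\sum_{\langle w,\gamma\rangle\le1}h_\gamma t^{\langle w,\gamma\rangle}d^\gamma+o(t)\qquad(t\downarrow0),
$$

uniformly for bounded $d$. By (A.1), the left-hand side is $O(t)$. Hence $h_\gamma=0$ whenever $\langle w,\gamma\rangle<1$. As $M$ is arbitrary,

$$
h_\gamma\ne0\quad\Longrightarrow\quad\sum_{m_j<\infty}\gamma_j/m_j\ge1. \tag{A.2}
$$

Let $P(d')$ be the sum of the Taylor monomials that involve only $d'$ and give equality in (A.2). Apply the same weighted expansion to $h(\cdot,0)$ and $\nabla_{d''}h(\cdot,0)$, uniformly on the compact set $\{Q=1\}$. By (A.2), as $d'\to0$,

$$
h(d',0)=P(d')+o(Q(d')),\qquad\nabla_{d''}h(d',0)=O(Q(d')). \tag{A.3}
$$

▷ *Positivity of $P$.* As the limit of $t^{-1}h(A_t\,\cdot\,,0)$, the polynomial $P$ is convex and nonnegative. It satisfies $P(A_td')=tP(d')$. Its zero set is convex and contains $0$. Because $P$ is a polynomial, this set also contains the line through any two of its points. So it is a subspace, and it is invariant under $A_2$.

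If this subspace were nontrivial, it would contain an eigenvector $d'$ of $A_2$. Such a vector is supported on indices with a common finite value $m_j=p$. Then $h(sd',0)=o(s^p)$ by (A.3), so $(d',0)\in E_p$. This contradicts the choice of the basis. Hence $P>0$ on $\{Q=1\}$, and homogeneity gives $Q/C\le P\le CQ$.

▷ *Lower estimate.* By convexity and (A.3), as $d\to0$,

$$
h(d)\ge h(d',0)+\langle\nabla_{d''}h(d',0),d''\rangle\ge(1-o(1))P(d'). \tag{A.4}
$$

For $\|d\|\le1$, we have $\operatorname{dist}(d,E_p)^p\le C\sum_{m_j\le p}|d_j|^p\le CQ(d')$. Together with (A.4), this proves (ii).

▷ *Upper estimate.* Put $\tau:=\sqrt\lambda$. For $d'\ne0$, the convex polynomial $s\mapsto P(sd')$ is not affine, so it is strictly convex and $P(\tau d')<\tau P(d')$. By homogeneity and compactness of $\{Q=1\}$, there is $\varrho<1$ with $P(\tau d')\le\varrho\tau P(d')$ for all $d'$. Convexity and (A.3) now give, for every $M$,

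$$
h(\lambda d)\le\tau h(\tau d',0)+(1-\tau)\,h\Big(0,\frac{\lambda d''}{1-\tau}\Big)\le\lambda(\varrho+o(1))P(d')+O(\|d\|^M).
$$

This estimate and (A.4) prove (iii) with $R(d):=\frac{1+\varrho}2P(d')$. ∎
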